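\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\title{A total variation threshold for the exchangeable continuations of the
Ewens--Pitman random partition in the large-$\theta$ regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Ewens--Pitman random partition of $\{1,\ldots,n\}$ with parameters
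$\alpha$ and $\theta=\lambda n$, where $\alpha\in[0,1)$ and $\lambda>0$ are fixed.
A continuation is an exchangeable partition of $\mathbb N$ whose restriction to
$\{1,\ldots,n\}$ has exactly this law. One continuation is the Chinese restaurant
process with $\theta$ frozen at $\lambda n$. We show that it is essentially the only
one up to a sample size of order $H_n=n^{5/3}(\log n)^{-1/3}$, and no further.
If $N=o(H_n)$, then on $\{1,\ldots,N\}$ every continuation is within total variation
distance $o(1)$ of the frozen restaurant. If $N$ exceeds a large constant times $H_n$,
some continuation is at distance $1-o(1)$. In contrast, all continuations have the same
fixed-order moments of the number of blocks and of the counts of blocks of fixed sizes,
up to superpolynomially small errors, for $N=o(n^2/\log n)$. The first bound combines
the spectrum of the sequential construction with an entropy estimate. The second is
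obtained by conditioning the Poisson--Dirichlet frequencies on the parity checks of a
binary code.
\end{abstract}

\tableofcontents

\section{Introduction}

The Ewens--Pitman model \cite{Ewe72,Pit95} is a two-parameter family of laws for a random
partition $\Pi_n$ of $[n]=\{1,\ldots,n\}$. For $\alpha\in[0,1)$ and $\theta>0$, a given
partition with blocks of sizes $n_1,\ldots,n_k$ has probability
\begin{equation}\label{ep}
\frac{\theta(\theta+\alpha)\cdots(\theta+(k-1)\alpha)}{(\theta)_{n\uparrow}}
\prod_{i=1}^k(1-\alpha)_{(n_i-1)\uparrow}.
\end{equation}
We write $(x)_{n\uparrow}$ and $(x)_{n\downarrow}$ for rising and falling factorials.
The law \eqref{ep} is generated by the Chinese restaurant process: when $h$ individuals
form $k$ blocks, the next one joins a given block of size $r$ with probability
$(r-\alpha)/(\theta+h)$, and starts a new block with probability
$(\theta+k\alpha)/(\theta+h)$. See \cite[Chapters 2--3]{Pit06}. Let $K_n$ be the number
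of blocks of $\Pi_n$, and $K_{r,n}$ the number of blocks of size $r$.

In the large-$\theta$ regime one takes $\theta=\lambda n$ with $\lambda>0$. Then $K_n$ and
each $K_{r,n}$ grow linearly in $n$, and the model serves as a prior for data with many
small clusters \cite{BF25}. Bercu, Contardi, Dolera and Favaro \cite{BCDF} study the joint
fluctuations of $K_n$ and of finitely many $K_{r,n}$ through a triangular array, whose $n$th
row consists of $n$ steps of the restaurant with parameter $\lambda n$. In
\cite[Section 2.1]{BCDF} they stress that the rows are mutually incompatible, and they
describe a row as not extendable to a larger exchangeable partition.

Indeed, row $n+1$ does not extend row $n$. Outside the array, however, row $n$ does have
exchangeable extensions, since one may freeze $\theta$ at $\lambda n$ and keep seating
individuals. This suggests the question studied here. \emph{If all we know of an
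exchangeable partition of $\mathbb N$ is that it begins with the $n$th row of the array,
for how long must it follow the frozen restaurant?}

\subsection{Main result}

Throughout, $\alpha\in[0,1)$ and $\lambda>0$ are fixed, $n\ge2$, and $\theta=\lambda n$.
Let $P$ be the law of the partition $\Pi$ of $\mathbb N$ generated by the restaurant with
parameters $(\alpha,\theta)$. For a law $P'$ on partitions of $\mathbb N$, let $P'_N$ be
the law of the restriction $\Pi_N$ to $[N]$. We call $P'$ a \emph{continuation} if it is
exchangeable and $P'_n=P_n$. Define
\[
\Delta_n(N)=\sup\bigl\{\TV(P'_N,P_N):\ P'\text{ is a continuation}\bigr\},
\qquad H_n=\frac{n^{5/3}}{(\log n)^{1/3}}.
\]
The function $\Delta_n$ is nondecreasing, takes values in $[0,1]$, and vanishes for $N\le n$.

\begin{thm}\label{main}
There are constants $C_1,C_2$, depending only on $\alpha$ and $\lambda$, with the following
properties.
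\begin{itemize}
\item[i)] For all $n\geq 2$ and $N\ge n^{3/2}$,
\begin{equation}\label{upper}
\Delta_n(N)\le C_1\,(N/H_n)^{3/4}.
\end{equation}
In particular, $\Delta_n(N)\to0$ as $n\to+\infty$ whenever $N=o(H_n)$.
\item[ii)] If $N\ge C_2H_n$, then, as $n\to+\infty$,
\begin{equation}\label{lower}
\Delta_n(N)\longrightarrow1.
\end{equation}
This remains true if the supremum is restricted to continuations whose ranked frequencies
have a bounded density with respect to the Poisson--Dirichlet law $\mathrm{PD}(\alpha,\theta)$.
\end{itemize}
\end{thm}

Since $P'_n=P_n$, the distance $\TV(P'_N,P_N)$ is also the mean distance between the two
conditional laws of $\Pi_N$ given $\Pi_n$. Thus every species sampling prior with marginal
likelihood \eqref{ep} at sample size $n$ makes asymptotically the Ewens--Pitman predictions
for the partition of the next $o(H_n)$ observations.

The following heuristic explains the scale $H_n$. In a sample of size $N$, block sizes range
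up to about $R=(N/n)\log n$, and a block of size $r$ carries a sampling error of order
$\sqrt r$. The sample therefore resolves about $\sqrt R$ features of the frequencies. A
polynomial that detects one of them has degree about $N/n$, so the law of $\Pi_n$ constrains
about $n^2/N$ of them at a time. The equation $n^2/N=\sqrt R$ gives $N=H_n$.

Moments of the statistics considered in \cite{BCDF} do not detect this threshold. We write
$\E$ and $\E'$ for expectations under $P$ and $P'$.

\begin{prop}\label{moments}
Fix $r\ge1$ and a polynomial $\Phi$ in $r+1$ variables. There are $c,C>0$ such that, for
every continuation $P'$ and every $N\ge n$,
\[
\bigl|\E'\Phi(K_N,K_{1,N},\ldots,K_{r,N})-\E\Phi(K_N,K_{1,N},\ldots,K_{r,N})\bigr|
\le CN^Ce^{-cn^2/N}.
\]
\end{prop}

Together with \eqref{lower}, this gives the following.

\begin{cor}
If $C_2H_n\le N=o(n^2/\log n)$, there are continuations with $\TV(P'_N,P_N)\to1$ under which
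each fixed mixed moment of $K_N,K_{1,N},K_{2,N},\ldots$ differs from its Ewens--Pitman value
by $o(n^{-A})$, for every $A>0$.
\end{cor}

\begin{remark}
Theorem \ref{main} gives the order of the threshold. It does not decide whether $\Delta_n$
passes from $0$ to $1$ at a single multiple of $H_n$. Part i) uses exchangeability on all of
$\mathbb N$, and is not a statement about extensions that exist only on $[N]$.
\end{remark}

\subsection{Related work}

For the number of blocks in the regime $\theta=\lambda n$, see \cite{Fen07,Tsu17} when
$\alpha=0$ and \cite{CDF} for general $\alpha$. The loss of projectivity caused by scaling
$\theta$ is discussed in \cite{BF25,ABF26}. The constraints that exchangeable extendability
places on the law of $K_n$ are studied in \cite{Zhu}. We are not aware of earlier bounds on
$\Delta_n(N)$.

Harris \cite{Har59} treated extrapolation of the expected number of species as a moment
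problem; see also \cite{ML07}. When only one sample of size $n$ is observed, the number of
new species can be predicted, in the minimax sense, up to a horizon of order $n\log n$
\cite{OSW}. Our setting differs in that the law of the sample is known, and the target is the
whole law of the larger partition.

Several ingredients of the proof have known sources. The eigenvalue calculation in Lemma
\ref{spectral} is of the kind used by Petrov \cite{Pet09} for up--down chains. The entropy
bounds for Bernoulli sums are from \cite{KHJ}, and comparisons between unlabelled samples and
product laws, related to Lemma \ref{entropy}, appear in \cite{HNW}. Hiding a difference
between two populations by matching moments is standard in lower bounds for species
estimation \cite{VV11,WY19}. The use of dual codes to obtain bounded independence is
classical \cite{ABI}, and the idea that such laws remain detectable after noise is added
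underlies, for instance, \cite{HW21}.

\subsection{Organization of the paper}

Theorem \ref{main} is proved in Section \ref{proof}. Appendices \ref{app-transfer},
\ref{app-packets} and \ref{app-decode} give the proofs of three technical lemmas, and Appendix
\ref{app-moments} proves Proposition \ref{moments}. Unless stated otherwise, $c$ and $C$ are
positive constants that depend only on $\alpha$ and $\lambda$.

\section{Proof of Theorem \ref{main}}\label{proof}

The \emph{shape} of a finite partition is its sequence of block counts $(K_1,K_2,\ldots)$,
where in this section $K_r$ denotes the number of blocks of size $r$. An exchangeable
partition is uniform given its shape, so total variation distances may be computed on shapes.
We apply functions and sets of shapes directly to partitions.

To prove \eqref{upper}, we show that a continuation which differs from $P$ on $[N]$ must give
appreciable mass to a very rare event of a larger sample, and then that no continuation can
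do so. The proof of \eqref{lower} is a separate construction.

\subsection{Frequencies and Poisson sampling}\label{poisson}

By Kingman's theorem \cite[Chapter 2]{Pit06}, an exchangeable partition of $\mathbb N$ is
obtained by independent sampling from random frequencies $p=(p_j)_{j\ge1}$. The remaining mass
$p_0=1-\sum_{j\ge1}p_j$ produces singletons. Fix $t>0$. Independently of $(p,\Pi)$, let $T$ be
a standard gamma variable with shape $\theta$, and let $\tau$ be Poisson with mean $tT$ given
$T$. Put
\[
z_j=tTp_j\quad(j\ge0),\qquad a_r(z)=e^{-z}z^r/r!.
\]
Given $(p,T)$, there are independent $X_j\sim\Poi(z_j)$ such that $\Pi_\tau$ consists of
blocks whose sizes are the nonzero $X_j$, $j\ge1$, together with $X_0$ further singletons.

Under $P$ we have $p_0=0$, and we use the following representation
\cite[Propositions 5 and 21]{PY97}. The points $Y_j=Tp_j$ form, given a variable $G$, a Poisson
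process of intensity $G\nu$, where
\[
\nu(dy)=\frac{y^{-1-\alpha}e^{-y}}{\Gamma(1-\alpha)}\,dy,\qquad y>0.
\]
Here $G=\theta$ if $\alpha=0$, and $G/\alpha$ is standard gamma with shape $\theta/\alpha$ if
$\alpha>0$. Thus $\E G=\theta$ and $\Var G=\alpha\theta$. For $r\ge1$ and $\beta>0$,
\begin{gather}
\int y^r\,\nu(dy)=(1-\alpha)_{(r-1)\uparrow},\label{numom}\\
\int a_r(ty)e^{(1-\beta)y}\,\nu(dy)
=(t+\beta)^\alpha\Bigl(\frac t{t+\beta}\Bigr)^r\frac{(1-\alpha)_{(r-1)\uparrow}}{r!}.
\label{ur}
\end{gather}

\subsection{A spectral lemma for the sequential construction}

Let $m=\lfloor n/2\rfloor$.

\begin{lem}\label{spectral}
Let $N\ge n$ and $b=n\theta/(12(\theta+N))$. For every continuation $P'$ and every $M\ge2N$,
there is a set $\mathcal B_M$ of shapes of size $M$ such that
\[
P_M(\mathcal B_M)\le e^{-b},\qquad
\TV(P'_N,P_N)\le e^{-b}+2\sqrt{P'_M(\mathcal B_M)}.
\]
\end{lem}

\begin{proof}
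For positive integers $\mathbf k=(k_1,\ldots,k_j)$ with sum $|\mathbf k|=l$, let
\[
F_{\mathbf k}(\pi)=\sum_{B_1,\ldots,B_j}\ \prod_{i=1}^j(|B_i|)_{k_i\downarrow},
\]
where the sum is over ordered tuples of distinct blocks of $\pi$, and let $F_\emptyset=1$.
This counts the ordered $l$-tuples of distinct individuals that induce a prescribed partition
with block sizes $\mathbf k$. Let $\mathcal V_l$ be the span of the $F_{\mathbf k}$ with
$|\mathbf k|\le l$. On shapes of size $N$, every function belongs to $\mathcal V_N$.

For a function $f$ on shapes of size $N$, let $\mathcal Df$ be the function on shapes of size
$M$ obtained by averaging $f$ over all subsamples of size $N$. Then
$\mathcal DF_{\mathbf k}=\{(N)_{l\downarrow}/(M)_{l\downarrow}\}F_{\mathbf k}$. The operator
$\mathcal D$ is a contraction from $L^2(P_N)$ to $L^2(P_M)$, and its adjoint is the conditional
expectation along the restaurant from time $N$ to time $M$.

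Consider one step of the restaurant, and count the tuples that contain the new individual.
This gives
\[
\E[F_{\mathbf k}(\Pi_{h+1})\mid\Pi_h]
=F_{\mathbf k}(\Pi_h)+\sum_{i=1}^j\frac{k_i}{\theta+h}
\bigl\{F_{\mathbf k}(\Pi_h)+\gamma_iF_{\mathbf k-e_i}(\Pi_h)\bigr\}.
\]
Here $\mathbf k-e_i$ is $\mathbf k$ with its $i$th entry reduced by one, a zero entry being
deleted. The coefficient is $\gamma_i=k_i-1-\alpha$ if $k_i\ge2$, and
$\gamma_i=\theta+(j-1)\alpha$ if $k_i=1$. Hence one step multiplies $F_{\mathbf k}$ by
$(\theta+h+l)/(\theta+h)$ modulo $\mathcal V_{l-1}$. It follows that
$(\mathcal D^*\mathcal D-\rho_l)\mathcal V_l\subset\mathcal V_{l-1}$ for $1\le l\le N$, where
\[
\rho_l=\frac{(N)_{l\downarrow}(\theta+M)_{l\uparrow}}{(M)_{l\downarrow}(\theta+N)_{l\uparrow}}
=\prod_{i=0}^{l-1}\Bigl(1-\frac{(M-N)(\theta+2i)}{(M-i)(\theta+N+i)}\Bigr)
\le\exp\Bigl(-\frac{l\theta}{2(\theta+N)}\Bigr).
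\]
Being self-adjoint, $\mathcal D^*\mathcal D$ acts as $\rho_l$ on
$\mathcal V_l\ominus\mathcal V_{l-1}$. For $l>m$ we have $\rho_l\le e^{-3b}$.

Let $f$ be an indicator with $\E'f(\Pi_N)-\E f(\Pi_N)=\TV(P'_N,P_N)$, and let $f_0$ be its
projection on $\mathcal V_m$ in $L^2(P_N)$. Then $\E[(\mathcal Df-\mathcal Df_0)^2]\le e^{-3b}$.
So the set
\[
\mathcal B_M=\{|\mathcal Df-\mathcal Df_0|>e^{-b}\}
\]
has $P_M$-probability at most $e^{-b}$. Both $\mathcal Df_0$ and its square are linear
combinations of indicators of events that involve at most $2m\le n$ individuals. Therefore
\[
\E'\mathcal Df_0=\E\mathcal Df_0=\E f,\qquad
\E'(\mathcal Df_0)^2=\E(\mathcal Df_0)^2\le1.
\]
Also $\E'\mathcal Df=\E'f$ and $0\le\mathcal Df\le1$. By the Cauchy--Schwarz inequality,
\[
\E'f-\E f=\E'[\mathcal Df-\mathcal Df_0]
\le e^{-b}+P'_M(\mathcal B_M)+\sqrt{P'_M(\mathcal B_M)}.\qedhere
\]
\end{proof}

\subsection{Rare events under a continuation}

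In this subsection $n$ is large, $n^{3/2}\le N\le H_n$, and $t=4N/\theta$. Let $K_r$ be the
block counts of $\Pi_\tau$. Their conditional means given $(p,T)$ are
\[
\mu_r=z_0\one_{\{r=1\}}+\sum_{j\ge1}a_r(z_j).
\]
We also need the nonnegative variables
\begin{align*}
\omega_r&=6z_0\one_{\{r=1\}}+\sum_{j\ge1}a_r(z_j)\Bigl(5+\frac{(z_j-r)^2}r\Bigr)\\
&=(5+r)\mu_r-2(r+1)\mu_{r+1}+\frac{(r+1)(r+2)}r\,\mu_{r+2}.
\end{align*}
The first two moments of the $\mu_r$ are almost the same for all continuations. The proof is in
Appendix \ref{app-transfer}.

\begin{lem}\label{transfer}
On $\{T\le2\theta\}$, uniformly in $r,s\ge1$ and in the continuation $P'$,
\[
\bigl|\E'[\mu_r\mid T]-\E[\mu_r\mid T]\bigr|
+\bigl|\E'[\mu_r\mu_s\mid T]-\E[\mu_r\mu_s\mid T]\bigr|\le Ce^{-cn^{1/6}}.
\]
\end{lem}

The next lemma bounds a relative entropy by a polynomial of degree two in the $\mu_r$. The
factor $r^{-1/2}$ is the source of the exponent $5/3$.

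\begin{lem}\label{entropy}
Let $\mathcal L$ be the conditional law of $(K_1,\ldots,K_R)$ given $(p,T)$. For any positive
$\xi_1,\ldots,\xi_R$,
\[
\KL\Bigl(\mathcal L\,\Big\|\,\bigotimes_{r=1}^R\Poi(\xi_r)\Bigr)
\le\sum_{r=1}^R\frac{3(\mu_r-\xi_r)^2+5r^{-1/2}\omega_r}{\xi_r}.
\]
\end{lem}

\begin{proof}
Let $S$ be a sum of independent Bernoulli variables with parameters $h_j<1$, and let
$\ell=\E S$. By \cite[Proposition 1 and Theorem 1]{KHJ},
\[
\KL(S\,\|\,\Poi(\ell))\le
\min\Bigl\{\sum_jh_j^2,\ \frac1\ell\sum_j\frac{h_j^3}{1-h_j}\Bigr\}.
\]
By lower semicontinuity, this also holds for countable sums of finite mean, and with an
additional independent Poisson summand whose mean is included in $\ell$. Replacing
$\Poi(\ell)$ by $\Poi(\xi)$ adds $\ell\log(\ell/\xi)-\ell+\xi\le(\ell-\xi)^2/\xi$ to the
left side. If $\ell\ge\xi/2$ we use the second bound. Otherwise we use
$\sum_jh_j^2\le\ell\le2(\ell-\xi)^2/\xi$. In both cases,
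\begin{equation}\label{bern}
\KL(S\,\|\,\Poi(\xi))\le\frac1\xi\Bigl\{3(\ell-\xi)^2+2\sum_j\frac{h_j^2}{1-h_j}\Bigr\}.
\end{equation}

Now fix $(p,T)$ and reveal the counts in the order $K_R,\ldots,K_1$. Put
\[
h_r(z)=\frac{a_r(z)}{\sum_{i\le r}a_i(z)},\qquad o_r(z)=\frac{h_r(z)}{1-h_r(z)},
\qquad O_r=\sum_{j\ge1}a_r(z_j)o_r(z_j).
\]
The variables $X_j\one_{\{X_j>r\}}$, $j\ge1$, determine $K_{r+1},\ldots,K_R$. Given these
variables, $K_r$ is a sum of independent Bernoulli variables with parameters $h_r(z_j)$, over
the $j\geq1$ with $X_j\le r$, plus $X_0$ if $r=1$. Its conditional mean $\ell_r$ has
expectation $\mu_r$ and variance at most $\sum_ja_r(z_j)h_r(z_j)\le O_r$. The sum in
\eqref{bern} has expectation $O_r$. The chain rule and the convexity of relative entropy
therefore bound the left side of the lemma by
\[
\sum_{r=1}^R\frac{3(\mu_r-\xi_r)^2+5O_r}{\xi_r}.
\]

It remains to show that $O_r\le r^{-1/2}\omega_r$. Let $J=\lfloor\sqrt r\rfloor$ and
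$v=(z-r)_+/r$. Since $(r)_{i\downarrow}\ge r^i/2$ for $i\le J$,
\[
\frac1{o_r(z)}=\sum_{i=1}^r\frac{(r)_{i\downarrow}}{z^i}
\ge\frac12\sum_{i=1}^J(1+v)^{-i}\ge\frac J{2(1+Jv)}.
\]
Hence $o_r(z)\le4r^{-1/2}+2|z-r|/r\le r^{-1/2}\{5+(z-r)^2/r\}$.
\end{proof}

\begin{lem}\label{rare}
Let $x>0$, and let $\mathcal B$ be a set of shapes, of any sizes, with
$P(\Pi_\tau\in\mathcal B)\le e^{-x}$. Then every continuation satisfies
\[
P'(\Pi_\tau\in\mathcal B)\le\frac Cn+\frac{C\sqrt{t\log n}}x.
\]
\end{lem}

\begin{proof}
\emph{Large blocks.} Let $l=\lceil\log n\rceil$ and $R=\lceil16tl\rceil$. As $t\ge c\sqrt n$,
we have $2l\le R\le t^2$. The mean of $\sum_{j\geq1}p_j^l$ is the probability that $1,\ldots,l$
lie in one block, so it is the same under $P'$ and $P$. By \eqref{numom},
\begin{equation}\label{large}
\E'\sum_{r>R}K_r\le\Bigl(\frac2R\Bigr)^l\,\E'\sum_{j\geq1}(X_j)_{l\downarrow}
=\Bigl(\frac{2t}R\Bigr)^l\theta\,(1-\alpha)_{(l-1)\uparrow}\le\theta\,8^{-l}\le\frac\lambda n.
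\end{equation}

\emph{Moments under $P$.} Let $u_r=\int a_r(ty)\,\nu(dy)$, as given by \eqref{ur} with
$\beta=1$. The sum $U=\sum_{r\ge1}u_r$ is at most $t$. If $\alpha>0$, then
$U=((1+t)^\alpha-1)/\alpha\le Cu_1$. Since $a_r\le r^{-1/2}$,
\[
\E[\mu_r\mid G]=Gu_r,\qquad\Var(\mu_r\mid G)\le r^{-1/2}Gu_r.
\]
Define $g=\mu_1/u_1$ if $\alpha>0$, and $g=\theta$ if $\alpha=0$. This definition makes sense
under every continuation. Under $P$, we have $\E(g-G)^2\le\theta/u_1$ if $\alpha>0$, and $g=G$
if $\alpha=0$. As $u_1\geq1/2$, it follows that
\[
\E(g-\theta)^2\le C\theta,\qquad\E\sum_{r=1}^R\frac{(\mu_r-gu_r)^2}{u_r}\le C\theta\sqrt R.
\]
Under the probability measure $a_r(ty)\nu(dy)/u_r$, the variable $(1+t)y$ is standard gamma
with shape $r-\alpha$. So the mean of $(ty-r)^2$ is at most $r+(1+r/t)^2\le5r$ for $r\le R$,
and $\E\omega_r\le10\theta u_r$. Consequently
\[
\Xi=\frac1\theta\Bigl\{(g-\theta)^2
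+\sum_{r=1}^R\frac{3(\mu_r-gu_r)^2+5r^{-1/2}\omega_r}{u_r}\Bigr\}
\]
satisfies $\E\Xi\le C\sqrt R$.

\emph{Moments under $P'$.} By \eqref{ur}, $n^{-C}\le u_r\le n^C$ for $r\le R$. Thus $\Xi$ and
$(g-\theta)^2$ are polynomials of degree at most two in $\mu_1,\ldots,\mu_{R+2}$, with
coefficients of total absolute value at most $n^C$. Both variables are nonnegative. Let
$\mathcal G=\{T\le2\theta,\ |g-\theta|\le\theta/2\}$. Lemma \ref{transfer} and Chebyshev's
inequality give
\begin{equation}\label{good}
P'(\mathcal G^c)\le C/n,\qquad\E'[\Xi\one_{\mathcal G}]\le C\sqrt R.
\end{equation}

\emph{Entropy.} For $k=(k_1,\ldots,k_R)$, let $Q(k)$ be the $P$-probability that $\Pi_\tau$ has
shape $(k_1,\ldots,k_R,0,0,\ldots)$. Then
\[
Q(k)=\E\Bigl[e^{-GU}\prod_{r=1}^R\frac{(Gu_r)^{k_r}}{k_r!}\Bigr].
\]
Fix a value of $(p,T)$ in $\mathcal G$, so that $g$ is now a number, and put
$Q_g=\bigotimes_{r\le R}\Poi(gu_r)$. Restrict the last expectation to $g\le G\le g+1/N$. This
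event is certain if $\alpha=0$. If $\alpha>0$, Stirling's formula shows that its probability is
at least $n^{-C}\exp\{-C(g-\theta)^2/\theta\}$. Moreover $U/N\le C$, and $g\sum_{r>R}u_r\le C$
by \eqref{large} applied to $P$. Hence
\[
Q(k)\ge n^{-C}e^{-C(g-\theta)^2/\theta}Q_g(k)\qquad\text{for all }k.
\]
Lemma \ref{entropy} now gives $\KL(\mathcal L\|Q)\le C(\Xi+\log n)$ on $\mathcal G$, with the
usual formula for $\KL$ applied to the subprobability $Q$.

The set $\mathcal B^R=\{k:(k,0,0,\ldots)\in\mathcal B\}$ has $Q(\mathcal B^R)\le e^{-x}$. The
log-sum inequality yields $x\,\mathcal L(\mathcal B^R)\le\KL(\mathcal L\|Q)+\log2$. Taking
expectations and using \eqref{large} and \eqref{good} completes the proof.
\end{proof}

\subsection{Proof of the bound \eqref{upper}}

By enlarging $C_1$, we may assume that $n$ is large and that $N\le H_n$. Let $P'$ be a
continuation, and take $\mathcal B=\bigcup_{M\ge2N}\mathcal B_M$, with the sets of Lemma
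\ref{spectral}. Since $\tau$ is independent of $\Pi$, we have
$P(\Pi_\tau\in\mathcal B)\le e^{-b}$, where $b\ge cn^2/N$. The variable $\tau$ has mean $4N$
and variance $4N+16N^2/\theta$, so $\tau\ge2N$ with probability at least $1/2$. By Lemma
\ref{rare},
\[
\inf_{M\ge2N}P'_M(\mathcal B_M)\le2P'(\Pi_\tau\in\mathcal B)
\le\frac Cn+\frac{CN}{n^2}\sqrt{\frac{N\log n}n}\le C\Bigl(\frac N{H_n}\Bigr)^{3/2}.
\]
As $e^{-b}\le e^{-cn^{1/3}}$, Lemma \ref{spectral} gives \eqref{upper}.

\subsection{Proof of the limit \eqref{lower}}

We attach a vector of random signs to the Poisson--Dirichlet frequencies. Suitable parity
checks of these signs are exactly independent of $\Pi_n$, so conditioning on them produces a
continuation. A sample of size $C_2H_n$ reveals enough about the signs to detect the
conditioning.

Let $\kappa\ge1$ be a constant, to be chosen at the end, and set
\begin{gather*}
L=\log n,\qquad\beta=\frac\lambda{1+\lambda},\qquad d=\lceil\kappa n^{2/3}L^{-1/3}\rceil,\\
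I=\{i\in\mathbb N:\ 0.5L\le\beta i^2/d\le0.6L\},\qquad D=|I|,\qquad
k=\Bigl\lfloor\frac n{d+1}\Bigr\rfloor.
\end{gather*}
For a constant $c_\lambda>0$, as $n\to+\infty$,
\begin{equation}\label{rate}
D\sim c_\lambda\sqrt{dL}\sim c_\lambda\sqrt\kappa\,(nL)^{1/3},\qquad
k/D\longrightarrow c_\lambda^{-1}\kappa^{-3/2}.
\end{equation}
From now on $n$ is large in terms of $\kappa$, and constants do not depend on $\kappa$ unless
we say so.

\subsubsection{Construction of the continuation}

Fix a real, even Schwartz function $\chi$ with $\chi(0)>0$, whose Fourier transform vanishes on
$[-6,6]$. The next lemma is proved in Appendix \ref{app-packets}.

\begin{lem}\label{packets}
There are a constant $c_0>0$ and functions $\eta_i$, $i\in I$, with
$|\eta_i(s)|\le Ce^{-d-s^2/3}$, such that the functions
\[
w_i(y)=c_0\Bigl(\frac yL\Bigr)^{\alpha+1/2}
\Bigl\{\chi(\sqrt{dy}-i)+\chi(\sqrt{dy}+i)-\eta_i(\sqrt y)\Bigr\}
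\]
are $\nu$-integrable and satisfy
\[
\sum_{i\in I}|w_i|\le1,\qquad\int y^rw_i(y)\,\nu(dy)=0\quad(r=0,\ldots,d).
\]
\end{lem}

Take the points $(Y_j)$ of Section \ref{poisson}, with sum $T$. Independently for each point,
give it the label $i\in I$ with probability $|w_i(Y_j)|$, and no label with the remaining
probability. A point labelled $i$ receives the sign of $w_i(Y_j)$. Let $S_i$ be the sum of the
signs of the finitely many points labelled $i$. Let $\varepsilon_i\in\{-1,1\}$ be the sign of
$S_i$, with ties broken by independent fair coins. Given all this, sample $\Pi$ from the
frequencies $p_j=Y_j/T$.

Call the resulting measure $\mathbf P$, and define a probability measure by
\[
d\widetilde{\mathbf P}=\frac{T^n}{(\theta)_{n\uparrow}}\,d\mathbf P.
\]
As $T$ and $p$ are independent, $p$ still has law $\mathrm{PD}(\alpha,\theta)$ under
$\widetilde{\mathbf P}$, while $T$ is standard gamma with shape $\theta+n$.

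\begin{lem}\label{parity}
If $J\subset I$ and $|J|>k$, then for every partition $\pi$ of $[n]$,
\[
\widetilde{\mathbf E}\Bigl[\one_{\{\Pi_n=\pi\}}\prod_{i\in J}\varepsilon_i\Bigr]=0.
\]
\end{lem}

\begin{proof}
Let $\pi$ have block sizes $n_1,\ldots,n_q$. Up to the factor $1/(\theta)_{n\uparrow}$, the
expectation equals
\[
\mathbf E\Bigl[\sum_{j_1,\ldots,j_q\text{ distinct}}
Y_{j_1}^{n_1}\cdots Y_{j_q}^{n_q}\prod_{i\in J}\varepsilon_i\Bigr],
\]
which converges absolutely because $\mathbf ET^n<\infty$. Condition on $G$, on the unlabelled
points, and on the number of points with each label. List the points of each label in random
order. Since $\int w_i\,d\nu=0$, their signs are independent and fair. Given the signs, the
positions are independent. A point labelled $i$ has law proportional to $w_i^+\nu$ or to
$w_i^-\nu$, according to its sign. By Lemma \ref{packets}, these two laws have the same first
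$d$ moments.

Each monomial in the sum has at most $k$ exponents larger than $d$. So there is $i\in J$ such
that no point labelled $i$ occurs in it with an exponent larger than $d$. The expectation of the
monomial given all the signs does not depend on the signs of the points labelled $i$. Averaging
over those signs and the $i$th coin gives zero, because $\varepsilon_i$ is centred.
\end{proof}

Regard the subsets of $I$ as a binary vector space under symmetric difference. Let
$\mathcal C^\perp$ be a maximal subspace whose nonempty members all have more than $k$
elements, and let
\[
\mathcal C=\Bigl\{\sigma\in\{-1,1\}^I:\ \prod_{i\in J}\sigma_i=1
\text{ for all }J\in\mathcal C^\perp\Bigr\}.
\]
By maximality, each coset of $\mathcal C^\perp$ contains a set of size at most $k$. This is the
Gilbert--Varshamov argument, and it gives, for $k\le D$,
\begin{equation}\label{gv}
|\mathcal C|=\frac{2^D}{|\mathcal C^\perp|}\le\sum_{j\le k}\binom Dj
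\le\Bigl(\frac{eD}k\Bigr)^k.
\end{equation}
For $\zeta\in\{-1,1\}^I$, with coordinatewise multiplication, we have
\[
\one_{\{\varepsilon\in\zeta\mathcal C\}}
=|\mathcal C^\perp|^{-1}\sum_{J\in\mathcal C^\perp}\prod_{i\in J}\varepsilon_i\zeta_i.
\]
By Lemma \ref{parity}, only $J=\emptyset$ contributes to the expectation of this indicator on
$\{\Pi_n=\pi\}$. Hence
\begin{equation}\label{indep}
\widetilde{\mathbf P}(\Pi_n=\pi,\ \varepsilon\in\zeta\mathcal C)
=P_n(\pi)/|\mathcal C^\perp|.
\end{equation}
Let $P^\zeta$ be the law of $\Pi$ under
$\widetilde{\mathbf P}(\,\cdot\mid\varepsilon\in\zeta\mathcal C)$. It is obtained by sampling
from random frequencies whose law has density at most $|\mathcal C^\perp|$ with respect to
$\mathrm{PD}(\alpha,\theta)$. By \eqref{indep}, \emph{each $P^\zeta$ is a continuation}.

\subsubsection{Completing the proof}

The signs can be guessed from the sample better than by chance. The proof of this fact is in
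Appendix \ref{app-decode}.

\begin{lem}\label{decode}
There are constants $B,\delta>0$, not depending on $\kappa$, and for each large $n$ a map
$\widehat\varepsilon$ from finite partitions to $\{-1,1\}^I$, with the following property. If
$t=Bd$ and $\tau$ is Poisson with mean $tT$ given all other variables, then
\[
\widetilde{\mathbf P}\Bigl(\sum_{i\in I}\varepsilon_i\,\widehat\varepsilon_i(\Pi_\tau)
\ge\delta D\Bigr)\longrightarrow1.
\]
\end{lem}

Let $N_0=\lceil2Bd(\theta+n)\rceil$, so that $\widetilde{\mathbf P}(\tau\le N_0)\to1$. For
$\zeta\in\{-1,1\}^I$, consider the event
\[
A_\zeta=\Bigl\{\max_{0\le M\le N_0}\ \max_{\sigma\in\mathcal C}\
\sum_{i\in I}\zeta_i\sigma_i\,\widehat\varepsilon_i(\Pi_M)\ge\delta D\Bigr\},
\]
which depends only on $\Pi_{N_0}$. By \eqref{indep}, all cosets of $\mathcal C$ are equally
likely. So the average over $\zeta$ of
$\widetilde{\mathbf P}(\,\cdot\mid\varepsilon\in\zeta\mathcal C)$ is $\widetilde{\mathbf P}$, and
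\[
2^{-D}\sum_\zeta P^\zeta(A_\zeta)\ge
\widetilde{\mathbf P}\Bigl(\tau\le N_0,\
\sum_{i\in I}\varepsilon_i\widehat\varepsilon_i(\Pi_\tau)\ge\delta D\Bigr)\longrightarrow1.
\]
On the other hand, fix the partition and choose $\zeta$ uniformly. Hoeffding's inequality and a
union bound give
\[
2^{-D}\sum_\zeta P(A_\zeta)\le(N_0+1)\,|\mathcal C|\,e^{-\delta^2D/2}.
\]
By \eqref{rate} and \eqref{gv}, we can fix $\kappa$ so large that
$|\mathcal C|\le e^{\delta^2D/4}$ for all large $n$. The last bound then tends to zero. Hence
$P^\zeta(A_\zeta)-P(A_\zeta)\to1$ for a suitable choice of $\zeta=\zeta(n)$. With $\kappa$ fixed,
$N_0\le C_2H_n$ for a constant $C_2$. This proves part ii) of Theorem \ref{main}.

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

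\subsection{Proof of Lemma \ref{transfer}}\label{app-transfer}

Fix $T\le2\theta$ and put $v=tT\le8n^{5/3}$. Consider the random probability measure
$\hat p=p_0\delta_0+\sum_{j\ge1}p_j\delta_{p_j}$ on $[0,1]$. Then $\mu_r=\int\psi_r\,d\hat p$,
where $\psi_r(x)=(v/r)a_{r-1}(vx)$. For complex $x$,
\[
|\psi_r(x)|\le v\exp\{v(|x|-\operatorname{Re}x)\}.
\]
If $x=\sin^2u$, then
$|x|-\operatorname{Re}x=2(\operatorname{Im}\sin u)^2\le2\sinh^2(\operatorname{Im}u)$. So the
even, $\pi$-periodic entire function $u\mapsto\psi_r(\sin^2u)$ is bounded by $Cv$ on the strip
$|\operatorname{Im}u|\le n^{-5/6}$, uniformly in $r$. The coefficient of $\cos2lu$ in its
Fourier series is therefore at most $Cv\exp(-2ln^{-5/6})$ in absolute value. Since $\cos2lu$ is
a polynomial of degree $l$ in $\sin^2u$, truncating the series gives a polynomial of degree at
most $m-1$ within $Ce^{-cn^{1/6}}$ of $\psi_r$ on $[0,1]$.

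For $i,j\le m-1$, the mean of $\int x^i\,d\hat p\int x^j\,d\hat p$ is the probability that the
first $i+1$ individuals share a block and the next $j+1$ individuals share a block. As
$i+j+2\le n$, this mean is the same under $P'$ and $P$. The lemma follows, because
$0\le\psi_r\le v$ on $[0,1]$ and $T$ is independent of $p$.

\subsection{Proof of Lemma \ref{packets}}\label{app-packets}

Let $\chi_i(s)=\chi(\sqrt d\,s-i)+\chi(\sqrt d\,s+i)$. This function is even, its $L^2(\mathbb R)$
norm is at most $C$, and its Fourier transform vanishes on $[-6\sqrt d,6\sqrt d]$. Let $\eta_i$
be its orthogonal projection on the space of functions $q(s)e^{-s^2}$, where $q$ is a
polynomial of degree at most $2d$. Then $\eta_i$ is even.

This space has the orthonormal basis $e_l(s)=2^{1/4}\mathsf h_l(\sqrt2s)$, $l\le2d$, where the
$\mathsf h_l$ are the normalized Hermite functions. Mehler's formula
\[
\sum_{l\ge0}\rho^l\mathsf h_l(x)^2
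=\frac1{\sqrt{\pi(1-\rho^2)}}\exp\Bigl(-\frac{1-\rho}{1+\rho}x^2\Bigr),
\]
with $\rho=1/2$, gives $\sum_{l\le2d}\mathsf h_l(x)^2\le4^de^{-x^2/3}$. The $\mathsf h_l$ are
eigenfunctions of the unitary Fourier transform. Hence
\[
\sum_{l\le2d}e_l(s)^2\le\sqrt2\,4^de^{-2s^2/3},\qquad
\sum_{l\le2d}|\widehat e_l(\xi)|^2\le4^de^{-\xi^2/6}.
\]
By Plancherel's identity and the Cauchy--Schwarz inequality,
\[
\sum_{l\le2d}\langle\chi_i,e_l\rangle^2\le C4^d\int_{|\xi|>6\sqrt d}e^{-\xi^2/6}\,d\xi
\le C4^de^{-6d}.
\]
Thus $|\eta_i(s)|\le C4^de^{-3d-s^2/3}\le Ce^{-d-s^2/3}$.

With $y=s^2$, the measure $w_i(y)\nu(dy)$ is a constant multiple of
$(\chi_i-\eta_i)(s)e^{-s^2}ds$ on $s>0$. It has finite total variation, and its moments of
orders $0,\ldots,d$ in $y$ vanish by evenness and orthogonality. Finally, put $u=\sqrt{dy}-i$.
Then $y/L\le C(1+u^2)$ and $\sqrt{dy}+i\ge|u|$. Since $\chi$ is a Schwartz function,
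\[
|w_i(y)|\le Cc_0\{(1+u^2)^{-1}+e^{-d}\}.
\]
The sum over $i\in I$ is at most $Cc_0$, and we choose $c_0$ small.

\subsection{Proof of Lemma \ref{decode}}\label{app-decode}

\emph{Change of measure.} Let $d\mathbf P^\circ=\beta^\theta e^{(1-\beta)T}d\mathbf P$. The
density of $\widetilde{\mathbf P}$ with respect to $\mathbf P^\circ$ is largest at $T=\theta+n$.
By Stirling's formula,
\[
\frac{d\widetilde{\mathbf P}}{d\mathbf P^\circ}
\le\frac{(\theta+n)^{\theta+n}e^{-n}\,\Gamma(\theta)}{\theta^\theta\,\Gamma(\theta+n)}\le C.
\]
It therefore suffices to work under $\mathbf P^\circ$. Under this measure, $(Y_j)$ has the law
that $(Y_j/\beta)$ has under $\mathbf P$. So it is a Poisson process with random intensity
$G^\circ e^{(1-\beta)y}\nu(dy)$, where $G^\circ$ has the law of $\beta^{-\alpha}G$. Given the
points, the labels and the counts $X_j\sim\Poi(tY_j)$ are independent marks.

Put $g_0=\beta^{-\alpha}\theta$. With probability tending to one,
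$|G^\circ/g_0-1|\le n^{-1/3}$. We condition on such a value $G^\circ=g$ and on the tie-breaking
coins. All estimates below are uniform in these, and in $i\in I$. Set
\[
Z_i=nL^{-\alpha-1/2}d^{-1/2}e^{-\beta i^2/d}.
\]
By the definition of $I$, we have $n^{1/15-o(1)}\le Z_i\le n^{1/6}$.

\emph{The sums of signs.} In the variable $u=\sqrt{dy}-i$, the signed intensity
$g\,w_i(y)e^{(1-\beta)y}\nu(dy)$ of the points labelled $i$ becomes
$c_1(g/g_0)Z_i\,\chi_{n,i}(u)\,du$, where $c_1=2c_0\lambda\beta^{-\alpha}/\Gamma(1-\alpha)$ and
\[
\chi_{n,i}(u)=\one_{\{u>-i\}}
\Bigl\{\chi(u)+\chi(u+2i)-\eta_i\Bigl(\frac{u+i}{\sqrt d}\Bigr)\Bigr\}
e^{-\beta(u^2+2iu)/d}.
\]
The exponential factor is $1+o(1)$ for $|u|\le d^{1/4}$, and is at most $n$ everywhere. The
rapid decay of $\chi$ and the bound on $\eta_i$ give $\chi_{n,i}\to\chi$ in $L^1(\mathbb R)$.
Thus the expected number of points labelled $i$, which equals $\Var S_i$, is at most $CZ_i$.
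Expanding $e^{(1-\beta)y}$ and using Lemma \ref{packets} and \eqref{numom}, we also find
\[
|\mathbf E^\circ S_i|\le g\sum_{r>d}\frac{(1-\beta)^r}{r!}\int y^r\,\nu(dy)
\le\frac g\beta(1-\beta)^d=o(1).
\]

\emph{The estimators.} Fix a Lipschitz function $\phi$, supported in $[-1/2,1/2]$, with
$|\phi|\le1$ and $\int\phi\chi>0$. Define the statistics of $\Pi_\tau$
\[
V_i=\sum_j\phi\bigl(\sqrt{X_j/B}-i\bigr).
\]
Only the $O(Bi)$ block sizes $r$ with $|\sqrt{r/B}-i|<1/2$ contribute. For these,
$r/t=i^2/d+o(1)$, and \eqref{ur} is at most $Ct^{-1}L^{-1-\alpha}e^{-\beta i^2/d}$. So the
expected number of contributing blocks is at most $CZ_i$, and $\Var V_i\le CZ_i$.

Let $v_i$ be the mean of $V_i$ when $g=g_0$. It is deterministic, and
$|\mathbf E^\circ V_i-v_i|\le CZ_in^{-1/3}=o(1)$. We set $\widehat\varepsilon_i=1$ if
$V_i\ge v_i$, and $\widehat\varepsilon_i=-1$ otherwise.

If $X\sim\Poi(z)$, then $\E(\sqrt X-\sqrt z)^2\le\E(X-z)^2/z=1$. Hence the mean contribution to
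$V_i$ of a point at $y$ differs from $\phi(\sqrt{dy}-i)$ by at most
$\operatorname{Lip}(\phi)/\sqrt B$. The covariance formula for Poisson integrals gives
\[
\Cov(S_i,V_i)\ge c_1Z_i\Bigl(\int\phi\chi
-\frac{\|\chi\|_1\operatorname{Lip}(\phi)}{\sqrt B}-o(1)\Bigr)\ge cZ_i,
\]
once $B$ is fixed large enough.

The pair $Z_i^{-1/2}(S_i,V_i-v_i)$ is, up to $o(1)$, a centred Poisson integral with bounded
covariance and jumps tending uniformly to zero. Along any sequence of choices of $n$, $i$ and
$g$ with $n\to+\infty$, its subsequential limits are therefore centred Gaussian vectors, with
variances at most $C$ and covariance at least $c$. For a centred Gaussian pair with correlation
$\varrho$, the product of the signs has mean $(2/\pi)\arcsin\varrho$. So there is $\delta>0$, not
depending on $\kappa$, such that for all large $n$,
\[
\mathbf E^\circ[\varepsilon_i\widehat\varepsilon_i]\ge2\delta\qquad(i\in I).
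\]

\emph{Concentration.} Let $W=\sum_{i\in I}\varepsilon_i\widehat\varepsilon_i$. Adding one marked
point changes at most one $S_i$ and at most one $V_i$, so it changes $W$ by at most $4$. The
marked points that can have any effect have total intensity at most $C\sum_iZ_i$. The Poincar\'e
inequality for Poisson processes \cite[Theorem 18.7]{LP} bounds the variance by the integral,
against the intensity, of the mean squared change. By \eqref{rate},
\[
\Var W\le CDn^{1/6}=o(D^2).
\]
Chebyshev's inequality completes the proof.

\subsection{Proof of Proposition \ref{moments}}\label{app-moments}

Here constants depend on $r$ and $\Phi$, and we may assume that $n$ is large. Write $K_N$ as
the sum over $i\in[N]$ of the indicator that $i$ is the least element of its block. Write
$K_{s,N}$ as the sum, over the $s$-subsets of $[N]$, of the indicator that the subset is a block
of $\Pi_N$. Then $\Phi$ becomes a linear combination, with bounded coefficients, of at most
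$CN^C$ indicators of events of the following form: a set $J$ of at most $C$ individuals is
partitioned in a prescribed way, and every other individual of $[N]$ avoids the blocks meeting a
prescribed subset of $J$, which may depend on that individual.

Let $U_S$ be the total frequency of the blocks meeting $S\subset J$. By Kingman's theorem, such an
event has probability
\[
\E'\Bigl[\one_{\{\Pi|_J=\pi\}}\prod_{S\subset J}(1-U_S)^{N_S}\Bigr]
\]
for some partition $\pi$ of $J$ and integers $0\le N_S\le N$. Let
$q=\lfloor(n-|J|)/2^{|J|}\rfloor$. For $s\le N$, there is a polynomial of degree at most $q$
within $2e^{-q^2/(2N)}$ of $x^s$ on $[-1,1]$ \cite[Theorem 3.3]{SV14}. Replacing each factor by
such a polynomial in $1-U_S$ changes the expectation by at most $Ce^{-cn^2/N}$. The new
expectation is a linear combination of probabilities of events involving at most $n$
individuals, so it is the same under $P'$ and $P$.

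\end{document}
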